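\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\bw}{\mathbf w}
\newcommand{\he}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\large\bf CONIC S-PROCEDURE AND A FINITE FREQUENCY KYP LEMMA\\
FOR NONLINEAR SYSTEMS ON COMPACT SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equivalence between a finite frequency inequality, constrained dissipativity and a linear matrix inequality is extended to nonlinear systems. States and inputs range over a compact set with an equilibrium in its interior, and the spectrum of the input lies in a closed symmetric set. If this set is unbounded, the dynamics must be affine, and the supply rate and the constraints convex, in the input. We prove that the system and its linearization are strictly dissipative for such inputs if and only if a pointwise inequality holds with a polynomial storage function and matrix multipliers acting on a finite dimensional filter of the input. For polynomial data this gives an exact hierarchy of semidefinite programs. For smooth systems without inputs, multipliers acting on the state alone describe exactly the cycles of bounded period. We also prove that the Parker--Goluskin bounds converge to the minimal period on compact semialgebraic sets in which all equilibria are hyperbolic.
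\end{abstract}

{\bf Keywords.} Kalman--Yakubovich--Popov (KYP) lemma, S-procedure, nonlinear system, band-limited input, dissipativity, minimal period.

\section{Introduction}

The generalized KYP lemma \cite{IH} turns a frequency domain inequality (FDI) on a finite range into a linear matrix inequality (LMI) in two matrices $P,Q$. By \cite{IHF}, such an FDI is also equivalent to a time domain inequality (TDI) for the trajectories that obey a matrix integral constraint. For the range $|\omega|\le\varpi$ the constraint says that the state is slow:
\begin{equation}\label{slow}
\int \dot x\dot x^T dt\le\varpi^2\int xx^T dt .
\end{equation}
Fradkov \cite{F} identified $Q$ as the multiplier of (\ref{slow}) in a lossless conic S-procedure. He proposed the resulting \emph{constrained dissipativity} as a specification for real systems and a tool for robustness analysis.

Since (\ref{slow}) makes sense for any system, it has been adopted as a definition of finite frequency behavior for nonlinear ones, see e.g.\ \cite{DY}. But then it no longer describes the response to band-limited inputs. For example, if $\dot x_1=u-x_1$, $\dot x_2=x_1(u-x_1)-x_2$ and $u=\cos\varpi t$, then in steady state $x_2$ is a sinusoid of frequency $2\varpi$. Another approach describes signals and nonlinearities by integral quadratic constraints \cite{MR,JM}, possibly together with a nonlinear storage function \cite{Se}. The recent nonlinear Bode diagrams of \cite{KTD} are computed from such constraints. For a given nonlinear system these conditions are only known to be sufficient.

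In this paper the whole equivalence of FDI, TDI and LMI is proved for nonlinear systems on compact sets, in its strict form (Theorem \ref{main}). The constraint of \cite{IHF,F} is imposed on a standard filter of the input instead of the state. Stability, controllability and uniqueness of solutions are not assumed. Convexity in the input is assumed only if the frequency set is unbounded. The margin is quadratic at the equilibrium, so that gain and passivity problems are covered without an additive bias.

For systems without inputs we obtain a lossless condition that needs no filter. We also address the question, left open by Parker and Goluskin \cite{PG}, of when their semidefinite bounds on the minimal period are sharp.

Storage functions go back to \cite{W}. Their duality with occupation measures is well known in the absence of frequency restrictions \cite{V,TGD}, and we use it. Our treatment of sequences of trajectories borrows the idea of concentration compactness \cite{L}. The new steps are the passage from finitely many matrix constraints to an exact restriction on the spectrum, and the control of the energy that accumulates at the equilibrium.

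Section 2 contains the S-procedure. It is applied to constrained dissipativity in Section 3. Section 4 deals with systems without inputs.

We write $j^2=-1$, $M^\dagger$ for the conjugate transpose, and $\he M=(M+M^\dagger)/2$. A real quadratic form $w^T\Pi w$ is extended to complex vectors as $w^\dagger\Pi w$. The spectrum $\spec u$ is the support of the distributional Fourier transform $\hat u$, with $\spec e^{j\omega t}=\{\omega\}$. The extended line $\bar\R=\R\cup\{\infty\}$ is identified with the unit circle by $\sigma=(1-j\omega)/(1+j\omega)$, and $\bar\Omega$ is the closure of $\Omega$ in $\bar\R$. The letters $c,C$ denote positive constants.

\section{Conic S-procedure for nonlinear systems}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad w=(x,u)\in Z\subset\R^n\times\R^m,
\end{equation}
a supply rate $s(w)$ and a set of frequencies $\Omega\subset\R$. We assume the following.
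\begin{itemize}
\item[(H1)] $Z$ is compact and $0$ is an interior point of it. The functions $f,s$ are continuous on $\R^{n+m}$, and as $w\to0$
\[
f=Ax+Bu+o(|w|),\qquad s=w^T\Pi w+o(|w|^2).
\]
\item[(H2)] $\Omega=-\Omega$ is closed and nonempty. If $\Omega$ is unbounded, then the sections $Z_x=\{u:(x,u)\in Z\}$ are convex, and on them $f$ is affine and $s$ is convex in $u$.
\end{itemize}
A \emph{trajectory} consists of a locally absolutely continuous $x$ and a measurable $u$ satisfying (\ref{sys}) almost everywhere. It is an \emph{$\Omega$-trajectory} if it is defined on $\R$ and $\spec u\subset\Omega$. A \emph{mode} of frequency $\omega\in\R$ is a nonzero complex vector $w=(x,u)$ with $j\omega x=Ax+Bu$. The modes of frequency $\infty$ are the nonzero vectors $(0,u)$.

A \emph{gap} is a component $\Gamma$ of $\bar\R\setminus\bar\Omega$. It is either a bounded interval $(a,b)$, and then we put $\kappa=1$, or the complement of an interval $[a,b]$, and then $\kappa=-1$. Define
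\[
q_\Gamma(\omega)=\kappa(\omega-a)(\omega-b),\qquad
G_\Gamma(\xi,\dot\xi)=\kappa\he\big[(a\xi+j\dot\xi)(b\xi+j\dot\xi)^\dagger\big].
\]
Thus $q_\Gamma$ is negative exactly in the gap. If $\xi,\dot\xi\in{\cal L}_2(\R)$, then
\begin{equation}\label{planch}
\int G_\Gamma\,dt=\frac1{2\pi}\int q_\Gamma\,\hat\xi\hat\xi^\dagger d\omega .
\end{equation}
The inequality $\int G_\Gamma\,dt\ge0$ is the matrix constraint of \cite{IHF,F}. We apply it to the state $\xi=(\xi_1,\dots,\xi_d)$ of the filter
\begin{equation}\label{filt}
\dot\xi_1=u-\xi_1,\qquad \dot\xi_i=\xi_{i-1}-\xi_i\quad(i=2,\dots,d).
\end{equation}
Let $\B\subset\R^m$ be a closed ball centered at $0$ that contains all $Z_x$. For an input $u:\R\to\B$ the filter has a unique bounded solution, its \emph{steady state}. It satisfies $\xi_i(t)\in\B$ and $\|\xi_i\|_{{\cal L}_2}\le\|u\|_{{\cal L}_2}$.

Equations (\ref{sys}), (\ref{filt}) on $Z\times\B^d$ form the \emph{extended system} $\dot X=F(X,u)$, where $X=(x,\xi)$. We write $\dot V=V'(X)F(X,u)$. A \emph{multiplier} is a quadratic form
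\[
M(\xi,u)=\sum_\Gamma\tr Q_\Gamma G_\Gamma(\xi,\dot\xi),\qquad Q_\Gamma=Q_\Gamma^\dagger\ge0,
\]
where the sum is finite and $\dot\xi$ is taken from (\ref{filt}). The S-procedure compares two statements.
\begin{itemize}
\item[(A)] (A1) $w^\dagger\Pi w>0$ for every mode that has frequency in $\bar\Omega$ or has $u=0$; and

(A2) every nonzero $\Omega$-trajectory satisfies
\begin{equation}\label{ratio}
\limsup_{T\to\infty}\ \int_{-T}^Ts(w)\,dt\Big/\int_{-T}^T|w|^2dt\ >0 .
\end{equation}
\item[(B)] There exist $d$, a multiplier $M$, a real polynomial $V(X)$ without constant and linear terms, and $\varepsilon>0$ such that
\begin{equation}\label{cert}
s-\dot V-M\ge\varepsilon(|X|^2+|u|^2)\quad\text{on } Z\times\B^d .
\end{equation}
\end{itemize}
If $A$ has no imaginary eigenvalues, (A1) is the usual strict FDI on $\bar\Omega$ for the linearized system. Condition (A2) is its counterpart at finite amplitude. It does not ask for any uniformity over trajectories.

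\begin{theorem}\label{sproc}
Under (H1) and (H2), (A) implies (B). Moreover, there is a sequence of multipliers $M_k$, depending only on $\Omega$ and $m$, such that (A) implies (B) with $M=M_k$ for all sufficiently large $k$.
\end{theorem}

The proof uses four known facts.
\begin{itemize}
\item[(F1)] \emph{Minimax} \cite{Si}. Let $g$ be bounded and lower semicontinuous on a compact metric space, and let $\cal K$ be a convex cone of continuous functions. If $\min(g-a)\le0$ for all $a\in\cal K$, then some probability measure $\mu$ satisfies $\int g\,d\mu\le0$ and $\int a\,d\mu\ge0$ for all $a\in\cal K$.
\item[(F2)] \emph{Strict KYP lemma} \cite{BV}. If a real quadratic form is positive on all modes of a real linear system, including those of frequency $\infty$, then it becomes positive definite after subtracting $\dot V$ for some quadratic form $V$ of the state.
\item[(F3)] \emph{Superposition principle} \cite[Theorem 8.2.1]{AGS}. Let $b$ be a bounded Borel vector field and $\alpha$ a compactly supported probability measure with $\int\psi'b\,d\alpha=0$ for all smooth $\psi$. Then on every interval $[0,L]$ there is a random absolutely continuous solution of $dY/d\tau=b(Y)$ such that $Y(\tau)$ has law $\alpha$ for each $\tau$.
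\item[(F4)] \emph{Ratio ergodic theorem.} Let $S$ be an invertible map preserving a $\sigma$-finite measure. Let $g,h$ be integrable, with $|g|\le Ch$ and $\sum_{i\in\mathbb Z}h\circ S^i>0$. Then the limit $R=\lim_l\sum_{i=-l}^{l-1}g\circ S^i/\sum_{i=-l}^{l-1}h\circ S^i$ exists almost everywhere, and $\int g=\int Rh$. On the conservative part this is Hopf's theorem \cite[Section 2.2]{Aa} for $S$ and $S^{-1}$. On the dissipative part both series converge and the identity follows from Fubini's theorem.
\end{itemize}

We first construct the multipliers. On $\bar\R$ put
\[
p_k(\omega)=\max\{0,\ k\operatorname{dist}(\omega,\bar\Omega)-1\}.
\]
These functions are even, vanish near $\bar\Omega$, and increase to $+\infty$ off $\bar\Omega$.

\begin{lemma}\label{mult}
For each $k$ there is a multiplier $M_k$ that equals $\hat M_k(\omega)|u|^2$ on the modes of (\ref{filt}) of frequency $\omega$, where $\hat M_k$ is continuous on $\bar\R$, nonnegative on $\bar\Omega$, and $|\hat M_k+p_k|\le1/k$.
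\end{lemma}

{\it Proof.} Let $H(\omega)=\sum_{i=1}^dc_i(1+j\omega)^{-i}$ with complex $c_i$, and let $\zeta=\sum c_i\xi_i$. Then $\tr G_\Gamma(\zeta,\dot\zeta)$ is a multiplier. The extension of this real quadratic form equals, on modes, $|u|^2$ times the even part of $q_\Gamma|H|^2$. This even part is nonnegative on $\bar\Omega$.

The functions $(1+j\omega)H$ are exactly the polynomials in $\sigma$. Their squared moduli are dense among the nonnegative continuous functions on $\bar\R$. Approximate in this way the function equal to $-(1+\omega^2)p_k/q_\Gamma$ on $\Gamma$ and to zero elsewhere. Since $q_\Gamma/(1+\omega^2)$ is bounded, $q_\Gamma|H|^2$ is then uniformly close to $-p_k1_\Gamma$. It remains to sum over the finitely many gaps that meet the support of $p_k$. $\square$

\begin{lemma}\label{local}
Let (A1) hold. For every large $k$ there are a quadratic form $V_k(X)$ and $c,\delta>0$ such that $r_k=s-M_k-\dot V_k$ satisfies
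\begin{equation}\label{loc}
r_k\ge c(|X|^2+|u|^2)\quad\text{whenever } (x,u)\in Z,\ |X|\le\delta .
\end{equation}
\end{lemma}

{\it Proof.} The pairs $(\omega,w)$, where $w$ is a unit mode of frequency $\omega\in\bar\R$, form a compact set. On it the continuous functions $w^\dagger\Pi w+(p_k(\omega)-1/k)|u|^2$ increase with $k$. By (A1) they are eventually positive at each point, hence positive everywhere for large $k$. So the quadratic part of $s-M_k$ is positive on all modes of the extended system. By (F2) we can choose $V_k$ so that the quadratic part of $r_k$ is positive definite.

By compactness it now suffices to show that $r_k>0$ when $X=0$ and $0\ne u\in Z_0$. There $r_k=s(0,u)-\hat M_k(\infty)|u|^2$. If $\Omega$ is bounded, then $\hat M_k(\infty)\to-\infty$, while $|s(0,u)|\le C|u|^2$. If $\Omega$ is unbounded, then $|\hat M_k(\infty)|\le1/k$, while (A1) at $\infty$ and convexity give
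\begin{equation}\label{conv}
s(0,u)\ge c|u|^2\qquad(u\in Z_0).
\end{equation}
In both cases the claim holds for large $k$. $\square$

We need relaxed controls \cite{Wa}. These replace $u(t)$ by a measurable family $\lambda_t$ of probability measures on $\B$. Write $\av g=\int g(X(t),u)\lambda_t(du)$ and $\bar u=\av u$. A \emph{relaxed trajectory} satisfies $\dot x=\av f$ and $\lambda_t(Z_{x(t)})=1$ for almost all $t$. The filter is then driven by $\bar u$.

The next lemma is a converse dissipativity theorem with a quadratic margin.

\begin{lemma}\label{storage}
Let $r=r_k$ satisfy (\ref{loc}). Suppose that for some $\varepsilon,C>0$ the integral $\int(\av r-\varepsilon|X|^2)dt$ along relaxed trajectories of the extended system is
\begin{itemize}
\item[(a)] at least $-C$ over every compact interval;
\item[(b)] nonnegative over $\R$ whenever $\int_\R\av{|X|^2+|u|^2}dt<\infty$.
\end{itemize}
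Then $r-\dot V\ge\varepsilon'(|X|^2+|u|^2)$ on $Z\times\B^d$ for some $\varepsilon'>0$ and some polynomial $V$ without constant and linear terms.
\end{lemma}

{\it Proof.} Put $N=|X|^2+|u|^2$. It suffices to find a smooth $V$ that vanishes near $X=0$. Indeed, approximate it in $C^2$ on a large ball by a polynomial and delete the affine part of that polynomial. The gradient changes by at most $\eta|X|$, with $\eta$ as small as we like, and $|F|\le CN^{1/2}$.

Suppose there is no such $V$. The function $g=r/N$, with $g(0)=c$, is bounded and lower semicontinuous. Apply (F1) to $g$ and the continuous functions $\dot V/N$. Since $g\ge c$ where $X=0$, the restriction of $\mu$ to $\{X\ne0\}$ is nonzero, and the integral of $g$ over it is nonpositive. Multiply this restriction by $|X|^2/N$, normalize it, and disintegrate it as $\alpha(dX)\lambda_X(du)$. With brackets denoting means over $\lambda_X$, we get
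\begin{equation}\label{dual}
\int\frac{\av r}{|X|^2}\,d\alpha\le0,\qquad
\int\frac{\av N}{|X|^2}\,d\alpha<\infty,\qquad
\int\frac{V'\av F}{|X|^2}\,d\alpha=0 .
\end{equation}

Let $\Theta(X)=|X|^2X$. For smooth $\psi$, the function $V=\psi\circ\Theta-\psi(0)$ is $O(|X|^3)$ and has gradient $O(|X|^2)$. Cutting it off near $0$ and using dominated convergence shows that the last identity in (\ref{dual}) holds for it. Hence (F3) applies to the image of $\alpha$ under $\Theta$ and the bounded field
\[
b(\Theta(X))=\Theta'(X)\av F/|X|^2 .
\]
Taking expectations, we find for each $L$ a solution $Y(\tau)=\Theta(X(\tau))$ on $[0,L]$ with the following properties: $X(\tau)\ne0$ and $\lambda_{X(\tau)}(Z_{x(\tau)})=1$ for almost all $\tau$, and
\[
\int_0^L\frac{\av N}{|X|^2}\,d\tau<\infty,\qquad
\int_0^L\frac{\av r-\varepsilon|X|^2}{|X|^2}\,d\tau\le-\varepsilon L .
\]
On each component of $\{\tau:X\ne0\}$ introduce the time $dt=d\tau/|X|^2$. Then $dX/dt=\av F$, so we obtain a relaxed trajectory with $\int\av N dt<\infty$. If $X$ vanishes at both ends of the component, extend the trajectory by zero to $\R$. By (b), its contribution to the last integral is nonnegative. There are at most two other components, and by (a) each contributes at least $-C$. Thus $\varepsilon L\le2C$ for all $L$, which is impossible. $\square$

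To verify (a) and (b) we use a compact space of signals. Let $L_0$ bound $|x|$ and $|f|$ on $Z$, and put $Z'=Z\cup\{(x,0):|x|\le L_0\}$. Let $\W$ consist of all $\bw=(x,\lambda)$ on $\R$ such that $x$ is $L_0$-Lipschitz and $\lambda_t(Z'_{x(t)})=1$ almost everywhere. Convergence in $\W$ means uniform convergence of $x$ and weak convergence of $\lambda_t(du)dt$ on compact intervals. Then $\W$ is compact and metrizable, and the time shifts $S_t$ act on it continuously.

To each $\bw$ we attach the steady state $\xi$ of the filter. For continuous $g(X,u)$, the function $[g](\bw)=\int_0^1\av g\,dt$ is continuous on $\W$. If the \emph{energy} $E=\int_\R\av{|w|^2}dt$ is finite, define a measure on $\bar\R$ by
\[
\rho=\frac1{2\pi}|\hat{\bar u}|^2d\omega+\delta_\infty\int_\R\av{|u-\bar u|^2}dt .
\]
Its mass is at most $E$. By Plancherel's theorem, $\int_\R\av{M_k}dt=\int\hat M_k\,d\rho$.

\begin{lemma}\label{compact}
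Let (A) hold and let $k$ be large. Suppose that $\bw\in\W$ has finite energy, and that either it is a relaxed trajectory on $\R$, or it is one outside two intervals of length $1$ and $E\ge k$. Then
\begin{equation}\label{pen}
\int_\R\av{s-M_k}\,dt\ge E/k .
\end{equation}
\end{lemma}

{\it Proof.} Suppose that signals $\bw_k$ violate (\ref{pen}) for infinitely many $k$. Then $E_k>0$, and by Lemma \ref{mult}
\begin{equation}\label{bad}
\int_\R\av s\,dt+\int p_k\,d\rho_k\le2E_k/k\quad\text{along }\bw_k .
\end{equation}
Since $|s|\le C|w|^2$, it follows that
\begin{equation}\label{out}
\rho_k(D)/E_k\to0\quad\text{for every compact } D\subset\bar\R\setminus\bar\Omega .
\end{equation}

\emph{Step 1: a limit measure.} Remove the zero signal from $\W$. On the remaining locally compact space consider the shift-invariant measures
\[
\nu_k=E_k^{-1}\int_\R\delta_{S_t\bw_k}\,dt .
\]
Each function $[|w|^2]\circ S_t$ has $\nu_k$-integral $1$, and these functions have no common zero. So the $\nu_k$ are uniformly bounded on compact sets. A subsequence converges vaguely to an invariant Radon measure $\nu$. For every nonnegative lower semicontinuous $\Psi$,
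\begin{equation}\label{fatou}
\int\Psi\,d\nu\le\liminf_k\int\Psi\,d\nu_k .
\end{equation}
In particular $\int[|w|^2]d\nu\le1$, and $|X(0)|^2$ is $\nu$-integrable for every filter order.

\emph{Step 2: the signals that carry $\nu$.} The signals that are not relaxed trajectories on $[-T,T]$ form an open set of $\nu_k$-measure at most $(4T+2)/k$. Hence $\nu$ is carried by relaxed trajectories.

If $\hat h\in C_c^\infty(\R\setminus\Omega)$, then by (\ref{out})
\[
\int|(h*\bar u)(0)|^2d\nu_k=E_k^{-1}\int|\hat h|^2d\rho_k\to0 .
\]
Take countably many such $h$ for which the sets $\{\hat h\ne0\}$ cover $\R\setminus\Omega$. By (\ref{fatou}) and invariance, $\spec\bar u\subset\Omega$ for $\nu$-almost every signal.

If $\Omega$ is bounded, take also a real $h$ with $\hat h\in C_c^\infty(\R)$ equal to $1$ near $\Omega$. The continuous function $\int_0^1\av{|u-h*\bar u|^2}dt$ on $\W$ has $\nu_k$-integral $E_k^{-1}\int|1-\hat h|^2d\rho_k\to0$. So in this case the $\lambda_t$ are point masses for $\nu$-almost every signal.

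Using (H2) in the unbounded case, we conclude that for $\nu$-almost every signal $(x,\bar u)$ is an $\Omega$-trajectory and $s(x,\bar u)\le\av s$.

\emph{Step 3: $\nu\ne0$ and $\int[s]d\nu\le0$.} Fix a large $l$. By (\ref{loc}) there is a continuous $\chi(X)\ge0$, vanishing near $0$, such that $r_l+\chi\ge c|w|^2$ on $Z'\times\B^d$. The function $[\chi]$ vanishes near the zero signal, so $\int[\chi]d\nu_k\to\int[\chi]d\nu<\infty$.

Along $\bw_k$ the integral of $\av{\dot V_l}$ is zero, up to a bounded contribution of the exceptional intervals. These are present only if $E_k\ge k$. Therefore
\[
\int[r_l]\,d\nu_k=E_k^{-1}\Big(\int_\R\av s\,dt-\int\hat M_l\,d\rho_k\Big)+O(1/k).
\]
The upper limit of this expression is nonpositive by (\ref{bad}), (\ref{out}) and the inequality $\hat M_l\ge0$ on $\bar\Omega$. Hence
\[
c\le\limsup_k\int[r_l+\chi]\,d\nu_k\le\int[\chi]\,d\nu .
\]
Thus $\nu\ne0$, and (\ref{fatou}) gives $\int[r_l]d\nu\le0$.

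Since $\hat M_l\le1/l$, (F2) provides a quadratic form $W_l(\xi)$ with $M_l\le\dot W_l+2|u|^2/l$. Consequently
\[
s\le r_l+\dot V_l+\dot W_l+2|u|^2/l .
\]
By invariance and the integrability of $|X(0)|^2$, the function $[\dot V_l+\dot W_l]$ has zero $\nu$-integral. So $\int[s]d\nu\le2/l$. As $\nu$ does not depend on $l$, we get $\int[s]d\nu\le0$.

\emph{Step 4: the contradiction.} Split the signals into two invariant sets, according to whether $(x,\bar u)$ is identically zero. The set where it is zero is null if $\Omega$ is bounded. If $\Omega$ is unbounded, then $[s]\ge c[|w|^2]$ on it by (\ref{conv}). On the other set apply (F4) with
\[
S=S_1,\qquad g=\int_0^1s(x,\bar u)\,dt,\qquad h=\int_0^1|(x,\bar u)|^2dt .
\]
The limit $R$ equals the upper limit in (\ref{ratio}), because the integrands are bounded. So $R>0$ by (A2). Thus the integral of $[s]$ over either set is positive unless that set is null. This contradicts Step 3. $\square$

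{\it Proof of Theorem \ref{sproc}.} Fix $k$ for which Lemmas \ref{local} and \ref{compact} hold. Let $d$ be the order of the filter in $M_k$, and put $\varepsilon=1/(kd)$. In steady state $\int|X|^2dt\le dE$, so (\ref{pen}) gives condition (b) of Lemma \ref{storage}.

Now take a relaxed trajectory of the extended system on a compact interval $J$. Put $u=0$ outside $J$, and bring $x$ to zero linearly on the two adjacent unit intervals. This defines a signal in $\W$. Its steady state $\xi$ vanishes before $J$ and decays exponentially after $J$. On $J$ it differs from the given filter state by an exponentially decaying term. Hence $\int_J(\av{r_k}-\varepsilon|X|^2)dt$ differs from $\int_\R(\av{s-M_k}-\varepsilon|X|^2)dt$, computed for the new signal, by a quantity bounded independently of $J$ and the trajectory. The latter integral is nonnegative if $E\ge k$, and at least $-Ck$ otherwise. This is condition (a). Lemma \ref{storage} now gives (\ref{cert}) with the storage function $V_k+V$. $\square$

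\section{Constrained dissipativity}

The following theorem is the nonlinear counterpart of \cite[Theorems 3 and 4]{F}. As there, the storage function may have either sign.

\begin{theorem}\label{main}
Under (H1) and (H2) the following are equivalent.
\begin{itemize}
\item[(i)] The frequency condition (A) holds.
\item[(ii)] There exist $d$, a finite set of gaps and $\varepsilon,C>0$ with the following property. If a trajectory of the extended system on $[t_1,t_2]$ and a number $\beta\ge|X(t_1)|^2+|X(t_2)|^2$ satisfy
\begin{equation}\label{iqc}
\int_{t_1}^{t_2}G_\Gamma(\xi,\dot\xi)\,dt\ge-\beta I
\end{equation}
for these gaps, then
\begin{equation}\label{tdi}
\int_{t_1}^{t_2}s(w)\,dt\ge\varepsilon\int_{t_1}^{t_2}|w|^2dt-C\beta .
\end{equation}
\item[(iii)] Statement (B) holds.
\end{itemize}
In this case the lower limit of the ratio in (\ref{ratio}) is at least $\varepsilon$ for every nonzero $\Omega$-trajectory.
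\end{theorem}

For $\beta=0$, (ii) is constrained dissipativity on motions from rest to rest. The term $\beta$ accounts for motions that cannot be reached from rest. The low frequency case reads as follows.

\begin{coro}\label{low}
Let (H1) hold and $\Omega=[-\varpi,\varpi]$. Then (A) holds if and only if, for some $d$, some real $Q\ge0$, some polynomial $V$ without constant and linear terms and some $\varepsilon>0$,
\[
s\ge\dot V+\varpi^2\xi^TQ\xi-\dot\xi^TQ\dot\xi+\varepsilon(|X|^2+|u|^2)\quad\text{on }Z\times\B^d .
\]
\end{coro}

Indeed, here there is one gap, and $G_\Gamma=\varpi^2\xi\xi^T-\dot\xi\dot\xi^T$. Thus one slowness constraint (\ref{slow}), imposed on a sufficiently long filter, carries all the information about band-limited inputs that strict dissipativity can use.

The equilibrium can be dispensed with if one is interested in time averages.

\begin{coro}\label{mean}
Let $Z$ be any compact set, let $f,s$ be continuous, and let (H2) hold. Then $\limsup_T T^{-1}\int_{-T}^Ts\,dt>0$ for every $\Omega$-trajectory if and only if $s>\dot V+M$ on $Z\times\B^d$ for some $d$, some multiplier $M$ and some polynomial $V$.
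\end{coro}

To obtain LMIs, consider a set given by finitely many polynomial inequalities $g_i\ge0$, one of which defines a ball. A polynomial is called \emph{SOS on this set} if it equals $\sigma_0+\sum\sigma_ig_i$, where the $\sigma_i$ are sums of squares of polynomials.

\begin{coro}\label{sos}
Let (H1) and (H2) hold, let $f,s$ be polynomials, and let $Z\times\B^d$ be given in this way. Then (A) holds if and only if $s-\dot V-M-\varepsilon(|X|^2+|u|^2)$ is SOS on $Z\times\B^d$ for some $d,M,V,\varepsilon$ as in (B). For fixed $d$, gaps and degrees this is an LMI.
\end{coro}

{\it Proof of Theorem \ref{main}.} The implication (i)$\Rightarrow$(iii) is Theorem \ref{sproc}. Integrating (\ref{cert}) and using $|V|\le C|X|^2$ gives (iii)$\Rightarrow$(ii). Assume (ii).

Take a solution $(x,u)$ of the linearized system on a compact interval, with continuous $u$. For small $\eta$ the system (\ref{sys}) has a trajectory $(\eta x+o(\eta),\eta u)$, by the Peano and Gronwall theorems. So (ii) holds for the linearized system as well. Apply it to the real and imaginary parts of $we^{j\omega t}$, where $w$ is a mode with $\omega\in\Omega$ or $u=0$, and the filter is in steady state. On arbitrarily long intervals (\ref{iqc}) holds with bounded $\beta$. Hence $w^\dagger\Pi w\ge\varepsilon|w|^2$. If $\infty\in\bar\Omega$, the same follows at $\infty$ by passing to the limit. This proves (A1).

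Now take a nonzero $\Omega$-trajectory with the filter in steady state, and put $E(T)=\int_{-T}^T|w|^2dt$. If $E(\infty)<\infty$, then $X(\pm T)\to0$ and $\int_\R G_\Gamma\,dt\ge0$ by (\ref{planch}). So (ii) applies on $[-T,T]$ with $\beta\to0$.

Let $E(\infty)=\infty$. For $0<\eta\le1$ choose a Schwartz function $\theta$ with $\int\theta=1$ and $\spec\theta\subset[-\eta,\eta]$. Put $\chi=\theta*1_{[-T,T]}$. The spectrum of $\chi\xi$ lies within $\eta$ of $\Omega$, where $q_\Gamma\ge-C\eta$. The functions $\chi-1_{[-T,T]}$ and $\dot\chi$ are bounded in ${\cal L}_1$ and ${\cal L}_\infty$ uniformly in $T$, and $\xi,\dot\xi$ are bounded. Therefore (\ref{planch}), applied to $\chi\xi$, gives
\begin{equation}\label{window}
\int_{-T}^TG_\Gamma(\xi,\dot\xi)\,dt\ge-\Big(C\eta\int_{-T}^T|\xi|^2dt+C_\eta\Big)I .
\end{equation}
Here $\int_{-T}^T|\xi|^2dt\le CE(T)+C$, and $\eta$ is arbitrary. So (ii) applies with $\beta=o(E(T))$. In both cases the lower limit of the ratio in (\ref{ratio}) is at least $\varepsilon$. $\square$

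{\it Proof of Corollary \ref{mean}.} Sufficiency follows from (\ref{window}). For necessity, translate $x$ so that $|x|\ge2$ on $Z$. Add to $Z$ a small ball about the origin, on which we put $f=-x$ and $s=|w|^2$. Each trajectory stays in one of the two pieces, so the enlarged problem satisfies (H1), (H2) and (A). Apply Theorem \ref{sproc}. $\square$

\begin{lemma}\label{sh}
Let a compact set $K$ be given by polynomial inequalities as above. Let $a(y)$ be a polynomial vector and $P(y)$ a symmetric polynomial matrix. Suppose that $v^TP(y)v>0$ whenever $y\in K$, $|v|=1$ and $a(y)\in\R v$. Then $a^TPa$ is SOS on $K$.
\end{lemma}

{\it Proof.} For $|v|=1$ the quantity $|a|^2-(a^Tv)^2$ is nonnegative, and it vanishes only if $a\in\R v$. By compactness, $P+C(|a|^2I-aa^T)$ is positive definite on $K$ for large $C$. By the theorem of Scherer and Hol \cite{SH}, a polynomial matrix that is positive definite on $K$ equals $P_0^TP_0+\sum g_iP_i^TP_i$ with polynomial matrices $P_i$. Multiply this identity by $a^T$ and $a$. $\square$

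{\it Proof of Corollary \ref{sos}.} Sufficiency is clear. For necessity put $y=(X,u)$, halve $\varepsilon$ in (\ref{cert}), and write the difference of the two sides as $y^TP(y)y$. It is at least $c|y|^2$ on $Z\times\B^d$. Since $0$ is an interior point, $P(0)>0$. Apply Lemma \ref{sh} with $a(y)=y$. $\square$

{\it Remark 1 (exact gains).} Let $y(x)$ be a $C^1$ output with $y(0)=0$. Assume (H1), (H2), and that (A) holds for $C|u|^2-|x|^2$ with some $C$. Define $\gamma_\Omega$ as the supremum of $|y'(0)x|/|u|$ over the modes in (A1) and of
$\limsup_T\big(\int_{-T}^T|y|^2dt/\int_{-T}^T|u|^2dt\big)^{1/2}$
over nonzero $\Omega$-trajectories. By the last assertion of Theorem \ref{main}, condition (A) for $s=\gamma^2|u|^2-|y|^2$ holds if $\gamma>\gamma_\Omega$ and fails if $0\le\gamma<\gamma_\Omega$. So $\gamma_\Omega$ is the infimum of the bounds certified by (\ref{cert}). The sets $\{\pm\omega\}$, $\omega\mathbb Z\setminus\{0\}$ and $[-\omega,\omega]$ give amplitude-constrained analogues of the three gains that are bounded from above in \cite{KTD}.

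{\it Remark 2 (robustness).} For small $\eta$, (\ref{cert}) remains valid with $\varepsilon/2$ if $f$ and $s$ are changed by at most $\eta|w|$ and $\eta|w|^2$, even in a time-varying way, and the ends of the gaps are moved by at most $\eta$. Thus (A) automatically has the robustness anticipated in \cite{F}.

For a linear system and one frequency band, the $n$ states of the system suffice as a filter. The next example shows that in Corollary \ref{mean} no bound of this kind exists, whatever stable filter is used.

{\bf Example 1.} Let $x$ move on a torus in $\R^4$ with angles $\dot\theta_1=1$, $\dot\theta_2=\sqrt2$. Let $|u|\le1$, $\Omega=[-1,1]$ and $y=(3-\cos\theta_1-\cos\theta_2)^{-1}$. For $\theta(0)=0$ we have $y(t)=\sum y_\omega e^{j\omega t}$, where $\omega$ runs over $\mathbb Z+\sqrt2\,\mathbb Z$, all $y_\omega>0$, and $\sum y_\omega=1$. Put
\[
s=(u-y)^2-\sum_{\omega\notin\Omega}y_\omega^2+\varepsilon .
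\]
By Bessel's inequality the mean of $s$ is at least $\varepsilon$ on every $\Omega$-trajectory. Suppose that $s\ge\dot V+M$, where $M$ is a quadratic form in $u$ and the state of a stable filter of order $d$, with symbol $\hat M\ge0$ on $\Omega$.

Average this inequality with $u$ equal to the part of the series for $y$ with frequencies in $\Omega$. Then do the same after adding one pair $\pm\omega\notin\Omega$ to $u$. We obtain
\[
0\le\hat M(\omega)\le\varepsilon/y_\omega^2\quad(\omega\in\Omega),\qquad
\hat M(\omega)\le-1+\varepsilon/(2y_\omega^2)\quad(\omega\notin\Omega).
\]
Write $\hat M=a/b$, where $a,b$ are polynomials of degree at most $2d$ whose coefficients together form a unit vector. If $d$ stayed bounded along a sequence $\varepsilon\to0$, we could pass to a limit. The first family of inequalities would give $a=0$, and the second would then give $b=0$. Hence $d\to\infty$.

\section{Systems without inputs}

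Let $\dot x=f(x)$ with $f\in C^\infty(\R^n)$, and let $K\subset\R^n$ be compact. Write $\dot\varphi=\varphi'f$. A \emph{cycle} is a nonconstant periodic orbit. Its frequency is $2\pi$ divided by its least period. Here the filter can be replaced by nonlinear functions of the state. The matrix constraint then removes all aperiodic motions from the problem.

\begin{theorem}\label{cyc}
Let $s$ be continuous on $K$, $\varpi>0$ and $\Gamma=(0,\varpi)$. The following are equivalent.
\begin{itemize}
\item[(i)] The mean of $s$ is positive on every equilibrium in $K$ and on every cycle in $K$ of frequency at least $\varpi$.
\item[(ii)] There are a real polynomial $V(x)$ and a complex polynomial vector $z(x)$ such that $s>\dot V+\tr G_\Gamma(z,\dot z)$ on $K$.
\end{itemize}
\end{theorem}

Now let $f$ be a polynomial, and let $K$ be given by polynomial inequalities, one of which defines a ball. Parker and Goluskin \cite{PG}, refining Yorke's bound \cite{Y}, look for a polynomial vector $y(x)$ containing the coordinates $x$, a matrix $Q>0$ and a polynomial $V$ such that
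\begin{equation}\label{pg}
\varpi^2\dot y^TQ\dot y-\ddot y^TQ\ddot y+\dot V\quad\text{is SOS on }K .
\end{equation}
By Wirtinger's inequality every cycle in $K$ then has period at least $2\pi/\varpi$. Let $\varpi_*$ be the infimum of such $\varpi>0$. Let $\omega_c$ be the supremum of the frequencies of the cycles in $K$. Let $\omega_e$ be the supremum of $|\omega|$ over the eigenvalues $j\omega$, $\omega\in\R$, of $f'$ at the equilibria in $K$. An empty supremum is zero.

\begin{theorem}\label{period}
We have $\omega_c\le\varpi_*\le\max\{\omega_c,\omega_e\}$. In particular, the bounds (\ref{pg}) converge to the infimum of the periods in $K$ whenever $\omega_e\le\omega_c$, for example if all equilibria in $K$ are hyperbolic.
\end{theorem}

Both proofs rest on the next two lemmas. We cut $f$ off outside a neighborhood of $K$, so that it has a smooth flow $\Phi_t$ with bounded orbits.

\begin{lemma}\label{proc}
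Let $z(t)$ be a complex scalar random process with $C^1$ paths. Suppose that $z,\dot z$ are bounded by a nonrandom constant on each compact interval, and that $\mathbb E\,z(t)\overline{z(t')}$ depends only on $t-t'$. Let $\Gamma=(a,b)$. If $\mathbb E\,G_\Gamma(\zeta(0),\dot\zeta(0))\ge0$ for every finite linear combination $\zeta$ of time shifts of $z$, then almost surely $z/(1+|t|)\in{\cal L}_2$ and $\spec z\cap\Gamma=\emptyset$.
\end{lemma}

{\it Proof.} The first claim holds because $\mathbb E|z(t)|^2$ is constant. By Bochner's theorem, $z(t)\mapsto e^{j\omega t}$ extends to an isometry into ${\cal L}_2(\rho)$ for a finite measure $\rho$. Since $z$ is differentiable in mean square, $\int\omega^2d\rho<\infty$, and $\dot z(t)$ corresponds to $j\omega e^{j\omega t}$. The hypothesis thus says that $\int q_\Gamma|p|^2d\rho\ge0$ for all trigonometric polynomials $p$. These are dense in ${\cal L}_2((1+\omega^2)\rho)$, so $\rho(\Gamma)=0$. Take $h$ with $\hat h$ smooth, positive on $\Gamma$ and zero elsewhere. Then $\mathbb E|(h*z)(t)|^2=\int|\hat h|^2d\rho=0$ for all $t$. So $h*z=0$ almost surely. $\square$

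\begin{lemma}\label{rigid}
Let $x(t)$ be a nonconstant orbit such that $\varphi(x(\cdot))$ has no spectrum in $(0,\varpi)$ for every monomial $\varphi$. Then it is a cycle of frequency at least $\varpi$.
\end{lemma}

{\it Proof.} Let $0\ne\hat h\in C_c^\infty(0,\varpi)$. Then $\int h(-t)\varphi(x(t))dt=0$ for all polynomials $\varphi$, hence for all continuous $\varphi$. So the image of the measure $h(-t)dt$ under $t\mapsto x(t)$ is zero. If this map were injective, $h$ would have zero integral over every compact interval, which is false. Hence the orbit is a cycle, of some frequency $\omega$. Choosing $\varphi$ with $\varphi(x(t))=e^{j\omega t}$ gives $\hat h(\omega)=0$. As $h$ is arbitrary, $\omega\ge\varpi$. $\square$

{\it Proof of Theorem \ref{cyc}.} On a cycle of frequency $\omega\ge\varpi$ the mean of $\tr G_\Gamma$ is $\sum_kk\omega(k\omega-\varpi)|z_k|^2\ge0$, where $z_k$ are the Fourier coefficients of $z$. At an equilibrium $G_\Gamma=0$. So (ii) implies (i).

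If (ii) fails, (F1) gives a probability measure $\mu$ on $K$ with
\[
\int s\,d\mu\le0,\qquad\int\dot\varphi\,d\mu=0,\qquad\int G_\Gamma(\varphi,\dot\varphi)\,d\mu\ge0
\]
for all complex polynomials $\varphi$. By approximation this holds for all smooth $\varphi$. The second relation, applied to $\varphi\circ\Phi_t$, shows that $\mu$ is invariant. The third shows that Lemma \ref{proc} applies to $z(t)=\varphi(\Phi_tx)$. By Lemma \ref{rigid}, $\mu$-almost every point is an equilibrium or lies on a cycle in $K$ of frequency at least $\varpi$. By Birkhoff's theorem the mean of $s$ is nonpositive on one of these orbits, so (i) fails. $\square$

{\it Proof of Theorem \ref{period}.} The first inequality is the bound of \cite{PG}. Let $\varpi>\max\{\omega_c,\omega_e\}$. On the compact set
\[
D=\{(x,v):\ x\in K,\ |v|=1,\ f(x)\in\R v\}
\]
consider the convex cone generated by the functions
\begin{equation}\label{cone}
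\varpi^2(\varphi'v)^2-(\dot\varphi'v)^2\qquad\text{and}\qquad\pm(\varphi'v)(\dot\varphi'v),
\end{equation}
where $\varphi$ is a real polynomial and $\dot\varphi'$ is the gradient of $\dot\varphi$. We claim that this cone contains a function positive on $D$.

Otherwise (F1) gives a probability measure on $D$ for which all functions (\ref{cone}) have nonpositive expectation. By $C^2$ approximation this holds for all smooth $\varphi$. Put $z_\varphi(t)=(\varphi\circ\Phi_t)'(x)v$. The second family in (\ref{cone}), applied to $\varphi\circ\Phi_t$, shows that $\mathbb E z_\varphi(t)^2$ is constant. By polarization, $\mathbb E z_\varphi(t)z_\varphi(t+\tau)$ does not depend on $t$. The first family now shows that Lemma \ref{proc} applies with $\Gamma=(-\varpi,\varpi)$.

Moreover, $z_\varphi=0$ almost surely if $\varphi$ vanishes near $K$. Take countably many such $\varphi$ that coincide with the coordinate functions on balls covering the complement of $K$. Since $\Phi_t'(x)v\ne0$, almost every orbit stays in $K$.

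Choose $(x,v)$ whose orbit stays in $K$ and for which the conclusion of Lemma \ref{proc} holds for all monomials $\varphi$. If $f(x)\ne0$, then $z_\varphi$ is a nonzero constant multiple of $\frac d{dt}\varphi(\Phi_tx)$. Lemma \ref{rigid} then gives $\omega_c\ge\varpi$. If $f(x)=0$, then $e^{f'(x)t}v$ is a nonzero exponential polynomial that belongs to ${\cal L}_2$ after division by $1+|t|$. Its exponents are therefore imaginary, and they determine its spectrum. So $\omega_e\ge\varpi$. Both cases contradict the choice of $\varpi$, and the claim follows.

A positive function in the cone has the form
\[
v^TP(x)v=\varpi^2(y'v)^TQ(y'v)-(\dot y'v)^TQ(\dot y'v)+\sum_i\pm(\psi_i'v)(\dot\psi_i'v),
\]
where $y$ is a vector of monomials containing $x$, the $\psi_i$ are polynomials and $Q\ge0$. A small perturbation makes $Q>0$ and preserves positivity on $D$. Then $f^TPf$ is the polynomial in (\ref{pg}) with $V=\frac12\sum_i\pm\dot\psi_i^2$. It is SOS on $K$ by Lemma \ref{sh}. $\square$

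The term $\omega_e$ in Theorem \ref{period} cannot be omitted.

{\bf Example 2.} On the unit ball of $\mathbb C^2$ let
\[
\dot x_1=(j+|x_2|^2-|x_1|^2)x_1,\qquad \dot x_2=(j\sqrt2+|x_1|^2-|x_2|^2)x_2 .
\]
Then $\frac d{dt}|x|^2=-2(|x_1|^2-|x_2|^2)^2$. So a cycle would lie on a torus $|x_1|=|x_2|=\eta$, where the flow is an irrational rotation. Hence $\omega_c=0$. Average (\ref{pg}) over this torus, divide by $\eta^2$ and let $\eta\to0$. This gives $(\varpi^2-1)a_1+(\varpi^2-2)a_2\ge0$, where $a_1,a_2>0$ because $Q>0$ and $y$ contains $x$. Thus $\varpi_*\ge1$.

\section{Conclusions}

The conic S-procedure remains lossless for nonlinear systems on compact sets, provided that the matrix constraints act on a sufficiently long filter of the input. Under (H1) and (H2), strict dissipativity on a frequency set is therefore equivalent to constrained dissipativity and to the existence of a polynomial storage function. For polynomial systems it can always be certified by an LMI. In systems without inputs, the same constraints imposed on polynomials of the state select the equilibria and the cycles of bounded period.

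The results concern strict inequalities, and they give no estimate of the filter order or of the polynomial degrees. Example 1 shows that, for time averages, an estimate of the order must depend on the margin.

\end{document}
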